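# Asymptotically sharp continuation steps for semismooth Newton methods in a simplified friction problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The regularized simplified friction problem is considered for the Laplace operator, with an optional nonnegative constant zero-order term, on a piecewise smooth Lipschitz domain. The solution for a regularization parameter $\gamma$ initializes the undamped primal-dual active set algorithm for $\gamma'>\gamma$. We determine, asymptotically as $\gamma'\to\infty$, the largest increase $\gamma'-\gamma$ for which the iteration converges for every load. It equals $c(\sigma\gamma')/L$, where $\sigma\ge1/\gamma'$ is the complementarity parameter, $L$ is the $L^\infty$-norm of the Neumann-to-Dirichlet operator, and $c(s)=\min\{2s,16s^2/(2s-1)^2\}$. Hence an increasing continuation schedule that works for all loads needs linearly many steps in the final parameter, and no geometric schedule works for all loads.

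**Key words.** friction problem, semismooth Newton method, primal-dual active set algorithm, continuation, lower bounds

**AMS subject classifications.** 74M10, 65K15, 49M15, 35J87

## 1. Introduction

We ask how fast the regularization parameter of a friction problem may be increased if each regularized problem is solved with full Newton steps. The model is the minimization of

$$\text{(P)}\qquad \tfrac12a(y,y)-(f,y)_{L^2(\Omega)}+g\int_{\Gamma_f}|y|\quad\text{over } Y:=\{y\in H^1(\Omega):y=0\text{ on }\Gamma_0\}.$$

Here $\Omega\subset\mathbb R^n$, $n\ge2$, is a bounded Lipschitz domain with boundary $\Gamma$, the set $\Gamma_0\subset\Gamma$ is open and possibly empty, $\Gamma_f:=\Gamma\setminus\Gamma_0$, and $f\in L^2(\Omega)$. Scaling $y$ and $f$, we take $g=1$. Two assumptions hold throughout.

- The form is $a(y,v)=(\nabla y,\nabla v)_{L^2(\Omega)}+\mu(y,v)_{L^2(\Omega)}$ with $\mu\ge0$, and it is coercive on $Y$.
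- Up to a null set, $\Gamma_f$ is a nonempty set $\Gamma_r\subset\Gamma_f$ that is open in $\Gamma$ and on which $\Gamma$ is of class $C^\infty$.

With $\Pi$ the projection onto $[-1,1]$, the regularized solution $(y_\gamma,\lambda_\gamma)$ is determined by

$$a(y_\gamma,v)+\int_{\Gamma_f}\lambda_\gamma v=(f,v)_{L^2(\Omega)}\ \text{ for all }v\in Y,\qquad\lambda_\gamma=\Pi(\gamma y_\gamma).\tag{1.1}$$

This is the regularization of Stadler [14] with zero shift. He analyzes a primal-dual active set algorithm (PDAS) with a parameter $\sigma$, which for $\sigma=1/\gamma$ is a semismooth Newton method (SS). He proves that (SS) converges locally superlinearly, and globally if $\gamma$ is small. In his tests (SS) chatters for large $\gamma$, and continuation helps only if $\gamma$ grows slowly [14, section 6.2]. By contrast, (PDAS) with $\sigma=1$ succeeds in every test.

For unilateral constraints the maximum principle gives global convergence [6, 8], while the bilateral results in [9, 14] need a smallness condition. Path-following strategies in function space are developed in [7], and the Newton framework is extended to other variational inequalities of the second kind in [4]. Finite dimensional cycles are known from [2, 3]. For two-sided bounds, avoiding direct passages between the two active sets is recommended in [1]; a large $\sigma$ has this effect. More recently, [13] gives semilocal results for a semismooth\* Newton method, and [12] studies iteration counts under mesh refinement. We know of no earlier determination of the admissible continuation step for (1.1).

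We show that convergence for all loads limits the difference $\gamma'-\gamma$, rather than the quotient. Let $L$ be the $L^\infty$-norm of the Neumann-to-Dirichlet operator. As $\gamma'\to\infty$, the largest admissible difference tends to

- $2/L$ for (SS),
- $4/L$ for (PDAS) with any fixed $\sigma$,
- $(3+2\sqrt2)/L$ for the best choice of $\sigma\ge1/\gamma'$.

These are worst-case statements, and the loads that cause failure depend on the step. One of our examples also shows that, for large parameters, (PDAS) with $\sigma=1$ can fail from the initialization used in [14].

Section 2 states the algorithm and the main theorem. Section 3 proves convergence for short steps. Section 4 provides a method for constructing loads, and section 5 uses it to show that longer steps fail.

## 2. The algorithm and the main result

**2.1. Notation.** We omit the trace operator. Pointwise relations hold a.e. on $\Gamma_f$ unless another set is named. For $u\in H^1(\Omega)$ and $F\in L^2(\Gamma_f)$ we write $Au\le F$ if

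$$u\le0\text{ on }\Gamma_0\quad\text{and}\quad a(u,\varphi)\le\int_{\Gamma_f}F\varphi\ \text{ for all }0\le\varphi\in Y.$$

The relation $Au\ge F$ means $A(-u)\le-F$. Nonpositive constants satisfy $Au\le0$. Testing with $u^+$ gives the comparison principle

$$Au\le-mu,\quad0\le m\in L^\infty(\Gamma_f)\quad\Longrightarrow\quad u\le0.\tag{2.1}$$

Let $CF\in Y$ be the solution of $Au=F$, and put $L:=\|C1\|_{L^\infty(\Gamma_f)}$.

Fix $r>n$ with conjugate exponent $r'$. Stampacchia's truncation estimate [15] states that if $u\in Y$ and $a(u,\cdot)=\Lambda$ on $Y$, then

$$\|u\|_{L^\infty(\Omega)}\le \mathrm{const}\,\|\Lambda\|_{W^{1,r'}(\Omega)^*}.\tag{2.2}$$

The trace $W^{1,r'}(\Omega)\to L^{r'}(\Gamma)$ is compact. Hence $C:L^r(\Gamma_f)\to L^\infty(\Omega)$ is compact, and $0<L<\infty$.

**2.2. One continuation step.** Let $0<\gamma<\gamma'$ and $s:=\sigma\gamma'\ge1$. Algorithm 1 of [14] for the parameter $\gamma'$, started from $y_\gamma$, takes the following form.

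**Algorithm (PDAS)**

1. Put $(y^0,\lambda^0):=(y_\gamma,\lambda_\gamma)$ and $k:=0$.
2. With $\xi^k:=y^k-\lambda^k/\gamma'$, put $\mathcal A^{k+1}_\pm:=\{\pm(\xi^k+\sigma\lambda^k)>\sigma\}$. Let $\mathcal I^{k+1}$ be the rest of $\Gamma_f$.
3. Solve the first equation of (1.1) with $\lambda^{k+1}=\pm1$ on $\mathcal A_\pm^{k+1}$ and $\lambda^{k+1}=\gamma'y^{k+1}$ on $\mathcal I^{k+1}$. Increase $k$ and return to 2.

If the sets repeat in consecutive iterations, the sequence is stationary at the solution. The case $s=1$ is (SS). We abbreviate

$$\theta:=\frac{\gamma'}\gamma=1+\varepsilon,\qquad\Delta:=(\gamma'-\gamma)L,\qquad\iota:=\frac1{s+\varepsilon},\qquad\omega:=\theta(1-\varepsilon\iota)=\frac{\theta s}{\theta+s-1}.$$

Note that $1\le\omega<\theta$ and $\omega\le s$.

A point has *state* $+$, $0$ or $-$ in iteration $k$ if it lies in $\mathcal A_+^k$, $\mathcal I^k$ or $\mathcal A_-^k$. Put $\ell_\pm(w):=\pm1$, $\ell_0(w):=w$ and $w^k:=\gamma'y^k$. Then

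$$A(w^k-w^0)=\gamma'(\lambda^0-\lambda^k),\qquad\lambda^0=\Pi(w^0/\theta),\qquad\lambda^k=\ell_{\rm state}(w^k)\quad(k\ge1).\tag{2.3}$$

The first state is $\pm$ where $\pm w^0>\omega$, and $0$ elsewhere. For $k\ge1$, step 2 amounts to the following rule.

**(R)** The next state is $+$ if $w^k>1$, is $-$ if $w^k<-1$, and is $0$ otherwise. However, a passage from $+$ to $-$, or from $-$ to $+$, takes place only if $|w^k|>2s-1$. If this fails, the point receives state $0$.

**2.3. Main result.** The step from $\gamma$ to $\gamma'$ is called *safe* if $y^k\to y_{\gamma'}$ in $Y$ for every $f\in L^2(\Omega)$. It *fails* if, for some $f\in C_c^\infty(\Omega)$, the traces of $y^k$ do not converge in $L^2(\Gamma_f)$. Define

$$\kappa(\iota):=\max\Big\{\iota,\ \tfrac12\big(1-\tfrac\iota2\big)^2\Big\},\qquad c(s):=\frac2{\kappa(1/s)}=\min\Big\{2s,\frac{16s^2}{(2s-1)^2}\Big\}.$$

On $[0,1]$ the function $\kappa$ is 1-Lipschitz, with values in $(\frac13,1]$. We have $c(1)=2$ and $c(\infty)=4$. The maximum of $c$ is $3+2\sqrt2$, attained at $s=\frac32+\sqrt2$.

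**THEOREM 2.1.** *For every $\delta>0$ there is $\gamma_*=\gamma_*(\Omega,\Gamma_0,\mu,\delta)$ such that the following holds for all $\gamma'\ge\gamma_*$, $\gamma\in(0,\gamma')$ and $s\ge1$.*

(i) *If $(\gamma'-\gamma)L\le c(s)-\delta$, the step is safe and the convergence is superlinear.*

(ii) *If $(\gamma'-\gamma)L\ge c(s)+\delta$, the step fails.*

**COROLLARY 2.2.** *Fix $\gamma_0>0$, and choose $s=s(\gamma')\ge1$ with $s(\gamma')\to s_\infty\in[1,\infty]$ as $\gamma'\to\infty$. Let $N(\bar\gamma)$ be the least number of safe steps in a sequence $\gamma_0<\gamma_1<\dots<\gamma_N=\bar\gamma$. Then*

$$\lim_{\bar\gamma\to\infty}\frac{N(\bar\gamma)}{\bar\gamma}=\frac L{c(s_\infty)}.$$

*Proof.* By Theorem 3.3(b) below, any fixed parameter can be reached in finitely many safe steps. Let $0<\delta<1$. For large $\gamma'$, Theorem 2.1 shows that all steps with $\Delta\le c(s_\infty)-2\delta$ are safe and that no step with $\Delta\ge c(s_\infty)+2\delta$ is. Let $\delta\to0$. □

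## 3. Convergence analysis

The iterates need not be monotone. We therefore apply the maximum principle to their oscillation with respect to $k$. The tool is a form of Kato's inequality [10].

**LEMMA 3.1.** *If $Au_j\le F_j$ for finitely many $j$, then $A(\max_ju_j)\le F$, where $F(x)=F_{j(x)}(x)$ for an index $j(x)$ attaining the maximum at $x$.*

*Proof.* It suffices to treat two functions and bounded $\varphi\ge0$. Put $\chi:=\min(1,(u_1-u_2)^+/t)$, test the two inequalities with $\chi\varphi$ and $(1-\chi)\varphi$, and add. The term containing $\nabla\chi$ is nonnegative. Drop it and let $t\downarrow0$. □

**3.1. Iterations with small oscillation.** Consider the condition

$$(\mathrm O_N)\qquad|w^i-w^j|\le2\quad\text{for }0\le i,j\le N.$$

State $\pm$ in iteration $k$ always implies $\pm w^{k-1}>1$. Thus, under $(\mathrm O_{N-1})$, no point takes both states $+$ and $-$ in iterations $1,\dots,N$. The exception in (R) does not occur either. So iterations $2,\dots,N$ are (SS) iterations, and for $s=1$ so is the first.

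Let $i,j$ be two of these (SS) iterations. At a point where $w^j\le w^i$,

$$\lambda^j-\lambda^i\le\max_{k\in\{i,j\}}\operatorname{dist}\big(w^{k-1},[w^j,w^i]\big).\tag{3.1}$$

Indeed, the left side is nonpositive if the two states agree. Otherwise one state is $0$, and the other prescribes a value $z=\pm1$ lying between $w^{i-1}$ and $w^{j-1}$. The left side is then $z-w^i$ or $w^j-z$.

**LEMMA 3.2.** *If $(\mathrm O_N)$ holds for all $N$, then $y^k\to y_{\gamma'}$ superlinearly in $Y$.*

*Proof.* Let $X_l:=\max_{l\le k\le N}w^k-\min_{l\le k\le N}w^k$. Lemma 3.1 and (3.1) give $AX_l\le\gamma'(X_{l-1}-X_l)$ for $2\le l\le N$. Summation and (2.1) yield $\sum_{l=2}^NX_l\le2\gamma'L$. Since $X_l$ decreases in $l$, we obtain $X_l\le2\gamma'L/(l-1)$, independently of $N$.

Hence $w^k-w^0$ converges uniformly on $\Gamma_f$. Since $|\lambda^k-\Pi w^k|\le|w^k-w^{k-1}|$ for $k\ge2$, the multipliers converge uniformly too, and the limit solves (1.1) for $\gamma'$. The rate follows from [14, Theorem 5.1], by which (SS) converges superlinearly once the multiplier is sufficiently close to $\lambda_{\gamma'}$ in $L^2(\Gamma_f)$. □

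**3.2. Safe steps.** The next result holds for all $\gamma>0$.

**THEOREM 3.3.** *The step is safe, with superlinear convergence, if*

(a) *$s=1$ and $\Delta\le2$, or*

(b) *$s\ge1$ and $\kappa(\iota)\theta\Delta+4\varepsilon\le2$.*

*Proof.* By Lemma 3.2 it suffices to deduce $(\mathrm O_N)$ from $(\mathrm O_{N-1})$.

(a) Let $M=w^i$ and $m=w^j$ be the pointwise maximum and minimum of $w^0,\dots,w^N$. If $i,j\ge1$, then $\lambda^j-\lambda^i\le0$ by (3.1).

If $i=0<j$, then $\lambda^j\le\Pi w^{j-1}\le\Pi M$, while $\lambda^0=\Pi(M/\theta)\ge\Pi M-(1-1/\theta)$. The case $j=0<i$ is symmetric. Thus $A(M-m)\le\gamma'(1-1/\theta)=\gamma'-\gamma$, and $M-m\le\Delta\le2$.

(b) *Step 1.* We replace $w^0$ and $w^1$ by two envelopes. The hypothesis gives $\theta\le\frac32$. Write $\kappa=\kappa(\iota)$ and $b:=1-\iota/2$, so that $\iota\le\kappa$ and $b^2\le2\kappa$. For $\beta\in[0,1]$ put

$$\phi(\beta):=\kappa-\beta-(\beta-b)^2,\quad w_\beta:=\beta w^0+(1-\beta)w^1,\quad\lambda_\beta:=\beta\lambda^0+(1-\beta)\lambda^1,$$

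$$M_0:=\max_\beta\big(w_\beta+\varepsilon\phi(\beta)\big),\qquad m_0:=\min_\beta\big(w_\beta-\varepsilon\phi(\beta)\big).$$

With $t:=(w^1-w^0)/\varepsilon$, these extrema are attained at the projections $\beta^+$ and $\beta^-$ of $b-(1+t)/2$ and $b-(1-t)/2$ onto $[0,1]$.

In $\Omega$, the function $u:=M_0-w^0-\varepsilon$ satisfies $u\le(1-\beta^+)\varepsilon t$ and $\nabla u=(1-\beta^+)\varepsilon\nabla t$. The factor $1-\beta^+$ is a nondecreasing Lipschitz function of $t$. Testing (2.3) for $k=1$ with $(1-\beta^+)\varphi$ therefore gives $Au\le\gamma'(\lambda^0-\lambda_{\beta^+})$. Symmetrically, $A(w^0-m_0-\varepsilon)\le\gamma'(\lambda_{\beta^-}-\lambda^0)$.

Put $M:=\max(M_0,w^2,\dots,w^N)$ and $m:=\min(m_0,w^2,\dots,w^N)$. Lemma 3.1 gives

$$A(M-m-2\varepsilon)\le\gamma'(\lambda^{\min}-\lambda^{\max}).\tag{3.2}$$

Here $\lambda^{\max}\in\{\lambda_{\beta^+},\lambda^2,\dots,\lambda^N\}$ belongs to an entry attaining $M$, and $\lambda^{\min}$ is defined likewise. Since $\phi(0)\ge-\kappa$ and $\phi(1)\ge-1$,

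$$m-\varepsilon\kappa\le w^1\le M+\varepsilon\kappa,\qquad m-\varepsilon\le w^0\le M+\varepsilon.\tag{3.3}$$

We claim that $\lambda^{\min}-\lambda^{\max}\le\varepsilon\kappa$. Then (3.2) gives $M-m\le2\varepsilon+\kappa\theta\Delta$, and (3.3) yields $(\mathrm O_N)$.

*Step 2.* If both extrema are attained by iterates, the claim follows from (3.1) and (3.3).

If both are attained by the envelopes, the difference equals $(\beta^+-\beta^-)(\lambda^1-\lambda^0)$. For first state $\pm$ we have $|\lambda^1-\lambda^0|\le\varepsilon\iota$. For first state $0$ we have $\lambda^1-\lambda^0=\varepsilon(\lambda^0+t)$. As $\beta^+-\beta^-$ lies between $0$ and $-t$, the product is then at most $\varepsilon/4$.

*Step 3.* By symmetry, the remaining case is $M=M_0$ and $m=w^j$ with $j\ge2$. Write $\beta=\beta^+$. We must show $\lambda^j-\lambda_\beta\le\varepsilon\kappa$. First note that

$$|w^0|\le\theta\ \text{ and }\ w^1\le\lambda^1\quad\Longrightarrow\quad M-\lambda_\beta\le\varepsilon\big(\beta+\phi(\beta)\big)\le\varepsilon\kappa.\tag{3.4}$$

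*First state $0$.* Then $|\lambda^0|\le1-\varepsilon\iota$, and (3.4) applies. We have $1+t\le2(b-\beta)$ if $\beta>0$, and $1-t\le\iota+2\beta$ if $\beta<1$. Consequently

$$w^1-\lambda_\beta\le\varepsilon\beta(1+t)\le2\varepsilon\beta(b-\beta)\le\varepsilon\kappa,$$

$$-1-\lambda_\beta\le\varepsilon\big((1-\beta)(1-t)-\iota\big)\le2\varepsilon\beta(b-\beta)\le\varepsilon\kappa.$$

This suffices, because $\lambda^j\le\max(M,w^1,-1)$ in each of the three possible states.

*First state $+$.* Then $\lambda_\beta\ge1-\varepsilon\iota$, so we may assume $\lambda^j>1$. This forces state $0$ in iteration $j$ and $m>1\ge w^{j-1}$. Hence $j=2$ and $w^1\le1=\lambda^1$. If $w^0\le\theta$, use (3.4). Otherwise $\lambda_\beta=1$, and (3.3) gives $m\le1+\varepsilon\kappa$.

*First state $-$.* Then $\lambda_\beta\ge-1$, and the state in iteration $j$ is $-$ or $0$. Only the latter needs an argument. From $m\le w^0-\varepsilon\phi(1)$ and $w^0<-\omega$ we get

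$$m+1\le\varepsilon(\theta\iota+\iota^2/4-\kappa)\le\varepsilon\kappa.\qquad\square$$

*Proof of Theorem 2.1(i).* Since $\Delta<6$, we have $\varepsilon\to0$ uniformly as $\gamma'\to\infty$. Moreover $|\iota-1/s|\le\varepsilon$ and $\kappa(1/s)\Delta\le2-\delta/3$. So Theorem 3.3(b) applies for large $\gamma'$. □

## 4. Construction of loads

Our loads make $w^0$ oscillate rapidly among finitely many values. This is the chattering device familiar from relaxed controls [16]. It reduces nonconvergence to finitely many barrier inequalities.

**4.1. Mixtures.** Fix $\gamma$, $\gamma'$ and $s$. A *mixture* consists of finitely many *types* $i$. Each has a value $v_i\in\mathbb R$ with $|v_i|\ne\omega$ and a measurable density $\rho_i\ge0$ on $\Gamma_f$, and $\sum_i\rho_i=1$.

A *pattern* assigns, measurably, a nonempty set of permitted states to each type $i$ at each point where $\rho_i>0$. Let $F^+(e)$ and $F^-(e)$ be the pointwise maximum and minimum of

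$$F(e):=\gamma'\sum_i\rho_i\big(\ell_{\mathfrak s_i}(v_i+e)-\Pi(v_i/\theta)\big)$$

over all permitted states $\mathfrak s_i$. A function $e\in H^1(\Omega)\cap L^\infty(\Omega)$ is a *lower barrier* if $Ae\le-F^+(e)$, and an *upper barrier* if $Ae\ge-F^-(e)$.

A pattern *leads to* a second one if it has finitely many lower barriers, with maximum $\underline e$, and finitely many upper barriers, with minimum $\overline e$, such that the following holds for some $\eta>0$. For every type $i$ and a.e. point with $\rho_i>0$, rule (R) with any value $w\in v_i+[\underline e-\eta,\overline e+\eta]$ turns each permitted state into one permitted by the second pattern.

**LEMMA 4.1.** *Consider an eventually periodic sequence of patterns, each leading to the next. Assume that the first pattern permits the first states determined by $w^0=v_i$. Assume also that, on a set of positive measure, some type of positive density must have state $+$ in one pattern of the period and state $-$ in another. Then the step fails.*

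*Proof.* Only finitely many barriers are needed. We take a common $\eta<\min_i\big||v_i|-\omega\big|$.

*Step 1.* Choose partitions $(E_i^j)_i$ of $\Gamma_f$ with $E_i^j\subset\{\rho_i>0\}$ and $1_{E_i^j}\rightharpoonup\rho_i$ weakly\* as $j\to\infty$. To obtain them, take cells of small diameter on which $\{i:\rho_i>0\}$ is constant, and divide each cell according to the mean densities. Put

$$\hat w_j:=\sum_iv_i1_{E_i^j},\qquad\hat\lambda_j:=\Pi(\hat w_j/\theta).$$

Let $\tilde y_f\in Y$ solve $a(\tilde y_f,\cdot)=(f,\cdot)_{L^2(\Omega)}$. By reflexivity, $C_c^\infty(\Omega)$ is dense in $W^{1,r'}(\Omega)^*$. So (2.2) shows that every $u\in Y\cap C^\infty(\overline\Omega)$ is a uniform limit of functions $\tilde y_f$ with $f\in C_c^\infty(\Omega)$. Their traces are therefore dense in $L^r(\Gamma_f)$. Choose $f_j\in C_c^\infty(\Omega)$ with

$$d_j:=\gamma'\tilde y_{f_j}-\hat w_j-\gamma'C\hat\lambda_j\to0\quad\text{in }L^r(\Gamma_f).$$

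For the load $f_j$ we have $w^0-\hat w_j=d_j-\gamma'C(\lambda^0-\hat\lambda_j)$. Multiply by $\lambda^0-\hat\lambda_j$ and integrate. Since $\Pi$ is a projection and $C$ is positive semidefinite, $\theta\|\lambda^0-\hat\lambda_j\|_{L^2}\le\|d_j\|_{L^2}$. The multipliers are bounded, so $w^0-\hat w_j\to0$ in $L^r(\Gamma_f)$. In particular, the measure of $Z_j:=\{|w^0-\hat w_j|>\eta/2\}$ tends to zero.

*Step 2.* We show by induction that, for large $j$, the states obey the patterns on each $E_i^j\setminus Z_j$. This is true in the first iteration. Suppose it is true in iteration $k$, and let $\ell$ denote the functions belonging to the actual states. For a lower barrier $e$,

$$\gamma'\big(\ell(w^0+e)-\lambda^0\big)\le F^+(e)+R_j,$$

$$R_j:=\sum_i(1_{E_i^j}-\rho_i)F_i+2\gamma'|w^0-\hat w_j|+\mathrm{const}\cdot1_{Z_j}.$$

Here the $F_i$ are the bounded summands in $F^+(e)=\sum_i\rho_iF_i$. The function $R_j$ depends on the pattern and the barrier, but not otherwise on $k$. It tends weakly to zero in $L^r$. By compactness, $\|CR_j\|_\infty\le\eta/4$ for all barriers once $j$ is large.

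Then $u:=e-CR_j-\eta/4\le e$. Since $\ell$ is nondecreasing, $Au\le-\gamma'(\ell(w^0+u)-\lambda^0)$. By (2.3) and (2.1),

$$w^k-w^0\ge u\ge e-\eta/2.$$

Upper barriers are treated in the same way. Thus $w^k\in v_i+[\underline e-\eta,\overline e+\eta]$ on $E_i^j\setminus Z_j$, which completes the induction.

For large $j$ there is now a set of positive measure on which $w^k>1$ along one arithmetic progression of indices and $w^k<-1$ along another. □

It is enough to specify densities with $\sum_i\rho_i\le1$. The remainder is filled by a type with a very large value, which keeps state $+$ and contributes nothing to $F$.

**4.2. Auxiliary functions.** All open sets below are nonempty and open relative to $\Gamma$.

**LEMMA 4.2.** (a) *Let $O'\Subset O$ be open and $O\subset H\subset\Gamma_r$ with $H$ compact. There are $c_0,c_1>0$ and functions $\psi_t\in Y$, $0\le t\le c_0$, with $0\le\psi_t\le1$ and*

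$$\psi_t=1\text{ on }O',\quad\psi_t\ge t\text{ on }H,\quad\psi_t=t\text{ on }H\setminus O,\quad A\psi_t\le c_11_O-c_01_{H\setminus O}.$$

*In particular, $C1_O\ge c_0/c_1$ on $H$.*

(b) *Let $S\Subset\Gamma_r$ be open, $G_0\subset\Gamma_r\setminus\overline S$ compact, and $\eta>0$. There are $G\subset G_0$ with $|G_0\setminus G|\le\eta$, a constant $c_2$, and a bounded function $0\le U\in Y$ with*

$$U\ge1\text{ on }S,\qquad U\le\eta\text{ on }G,\qquad AU\ge1_S-c_21_G.$$

*Proof.* (a) Choose $\chi\in C_c^\infty(O)$ and $\chi'\in C_c^\infty(\Gamma_r)$ with values in $[0,1]$, equal to one on $O'$ and $H$, respectively. Let $\psi$ and $\Psi$ be their extensions that are $a$-orthogonal to $H_0^1(\Omega)$. These are smooth up to $\Gamma_r$. Put $\psi_t:=(1-t)\psi+t\Psi$ and $H':=\operatorname{supp}\chi'$.

We claim that $A\psi_t\le1_{H'}\partial_n\psi_t$. For test functions supported near $H'$ this follows from Green's formula, since $\partial_n\psi_t\le0$ on $\Gamma_r\setminus H'$. For bounded $\varphi\ge0$ vanishing near $H'$, test with $\min(\psi_t/\eta,1)\varphi\in H_0^1(\Omega)$ and let $\eta\downarrow0$ to get $a(\psi_t,\varphi)\le0$. A partition of unity gives the claim.

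By Hopf's lemma [5, Lemma 3.4], $\partial_n\psi$ is negative on the compact set $H'\setminus O$. This proves (a) for small $c_0$.

(b) Let $\Phi$ be smooth and nondecreasing, with $\Phi=0$ on $(-\infty,0]$ and $\Phi=1$ on $[\eta,\infty)$. By the direct method, the functional

$$\tfrac12a(u,u)-\int_Su+R\int_{G_0}\Phi(u)$$

has a minimizer $U$ among all $u\in Y$ with $u\ge1$ on $S$. Put $G:=G_0\cap\{U\le\eta\}$. Comparison with a fixed admissible function vanishing on $G_0$ bounds $R|G_0\setminus G|$ independently of $R$. We take $R$ large.

Nonnegative variations give $AU\ge1_S-R\Phi'(U)1_{G_0}$, which is of the required form. Testing with $U^-$ shows $U\ge0$. The admissible variation $-(U-1-C1)^+$ shows $U\le1+C1$. □

We also use the following observation. The function $C1$ is continuous on $\Gamma_r$, and $\|C1_E\|_\infty\to0$ as $|E|\to0$. Hence, for every $\eta>0$, there are a small open set $S\Subset\Gamma_r$ and a compact set $G_0\subset\Gamma_r\setminus\overline S$ with nonempty interior such that

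$$C1_{G_0}\ge(1-\eta)L\quad\text{on }S.\tag{4.1}$$

## 5. Examples of nonconvergence

Three examples together prove Theorem 2.1(ii). The first has period two. The other two have period four and work when direct passages between the active sets are suppressed.

**5.1. Example 1.** This is the chattering observed in [14].

**LEMMA 5.1.** (a) *Given $\varepsilon_0>0$ and $s_0\ge1$, the step fails if $\varepsilon\ge\varepsilon_0$, $s\le s_0$, and $\gamma'$ is sufficiently large.*

(b) *Given $\delta\in(0,1]$, there is $\eta>0$ such that the step fails if $\Delta\ge2+\delta$, $\varepsilon\le\eta$ and $s\le1+\eta$.*

*Proof.* We use one type, with density $1_H$ and value $1+\alpha\in(\omega,\theta)$ close to $\omega$. Then $\nu:=1-(1+\alpha)/\theta$ is as close to $\varepsilon\iota$ as we wish, $\alpha\le s$, and $\nu+\alpha\le\varepsilon$. The first state is $+$. In this state $-D$ is both a lower and an upper barrier, where $D:=\nu\gamma'C1_H$.

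(a) Let $H\Subset\Gamma_r$ be a fixed open set. Since $\varepsilon\iota\ge\varepsilon_0/(s_0+\varepsilon_0)$, Lemma 4.2(a) gives $D\ge4s$ on $H$ for large $\gamma'$. The next state is therefore $-$. In that state both barriers can be taken as $(2-\nu)\gamma'C1_H\ge D$, and the state returns to $+$.

(b) Use (4.1) with $\delta/8$, and put $H:=G_0\cup\overline S$. Since $\varepsilon\iota\gamma'L\ge\Delta/s$, we can arrange $D\ge(2+\delta/2)/s$ on $S$. For small $\eta$ this exceeds $2s+\alpha$. So we are led to the pattern with state $-$ on $S$ and arbitrary states on $H\setminus S$.

An upper barrier for this pattern is $2\gamma'C1$. Apply Lemma 4.2(a) with $O=S$ and $t=c_0/(2\gamma')$; note that $\gamma'\ge2/(L\varepsilon)$ is large. Put $e:=\gamma'\psi_t/c_1$ and $c_3:=c_0/(2c_1)$. Then

$$Ae\le\gamma'(1_S-2c_31_{H\setminus S}),\qquad F^+(e)\le\gamma'\big(-1_S+(\varepsilon+c_3)1_{H\setminus S}\big).$$

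If $2\eta<c_3$, then $e$ is a lower barrier. Moreover $1+\alpha+e\ge1+c_3>2s-1$ on $H$, so all states return to $+$. Lemma 4.1 applies in both cases. □

*Remark* 5.2. For (SS) on a ball, with $\Gamma_0=\emptyset$ and $\mu>0$, constant loads suffice. Here $C1=L$ on $\Gamma$. Take $f=\mu Lz$ with $0<z<1$, and put $t=\gamma L$ and $t'=\gamma'L$. Then $w^0=t'z/(1+t)$ and $w^k=t'(z-\lambda^k)$. The states alternate between $+$ and $-$ if

$$t'z>1+t\quad\text{and}\quad t'(1-z)>1.$$

Such a $z$ exists whenever $t'-t>2$. So on a ball, Theorem 3.3(a) is exact for every $\gamma$.

Now fix $\bar\gamma>2/L$ and take $z=1-2/(\bar\gamma L)$. Every convergent step ending in $(\bar\gamma/2,\bar\gamma]$ then has $t'-t\le3$. For this single load, increasing the parameter from $\gamma_0\le\bar\gamma/2$ to $\bar\gamma$ takes at least $\bar\gamma L/6$ steps, even if the steps are chosen with knowledge of the load.

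**5.2. Example 2.** The remaining examples use a *pair* of types $\mathsf P,\mathsf N$. Their values are $1+\alpha$ and $-1-h$, and their densities are $p\rho$ and $q\rho$, where $\alpha,h,p,q>0$ and $p+q=1$. Put

$$\nu:=p\Big(1-\Pi\Big(\frac{1+\alpha}\theta\Big)\Big)-q\Big(1-\Pi\Big(\frac{1+h}\theta\Big)\Big).$$

The pair contributes to $F(e)$ the following multiples of $\gamma'\rho$.

| states of $(\mathsf P,\mathsf N)$ | contribution |
|---|---|
| $(+,-)$ | $\nu$ |
| $(0,-)$ | $\nu+p(\alpha+e)$ |
| $(-,-)$ | $\nu-2p$ |
| $(+,0)$ | $\nu+q(e-h)$ |
| $(0,0)$ | $\nu+p\alpha-qh+e$ |

A further type $\mathsf T$ holds $w^k$ down for one extra iteration. This lets other points travel from $+$ through $0$ to $-$.

**LEMMA 5.3.** *Given $\varepsilon_0\in(0,1]$, there is $s_0$ such that the step fails if $\varepsilon\ge\varepsilon_0$, $s\ge s_0$, and $\gamma'$ exceeds a bound independent of $\varepsilon$ and $s$.*

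*Proof.* Put $\alpha:=\varepsilon_0/8$ and $h:=2\alpha$, and choose $p,q$ with $p(1+\alpha)=q(1+h)$. For $s\ge2$ we have $\omega\ge1+\varepsilon_0/3>1+h$. So the pair starts in $(0,0)$, and

$$\nu=p-q=\frac\alpha{2+3\alpha},\qquad\nu+p\alpha-qh=0,\qquad\nu-2p=-1.$$

Fix an open set $S\Subset\Gamma_r$ and $Q\ge1$ with $C1_S\ge L/Q$ on $S$. For a constant $\tau\ge6Q$ put

$$\rho:=\frac{Q(\tau+1)}{\nu\gamma'L}1_S,\qquad D:=\nu\gamma'C\rho,\qquad E:=\frac{Q(\tau+1)}\nu.$$

Then $\tau+1\le D\le Q(\tau+1)$ on $S$, and $\rho\le\frac15$ for large $\gamma'$. Type $\mathsf T$ has value $1+\tau$ and density $\rho$.

*Step 1.* Suppose $\theta\le\tau$. Then $\mathsf T$ starts in state $+$. It contributes $0$ to $F$ in state $+$, and $\gamma'\rho(\tau+e)$ in state $0$. Consider these patterns.

| $(\mathsf P,\mathsf N,\mathsf T)$ | lower barrier | upper barrier |
|---|---|---|
| $(0,0,+)$ | $0$ | $0$ |
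| $(+,-,+)$ | $-D$ | $-D$ |
| $(0,-,0)$ | $1-\tau$ | $-3D/(\tau+1)$ |
| $(-,-,+)$ | $D/\nu$ | $D/\nu$ |

The entries in rows one, two and four solve $Ae=-F(e)$. In row three,

$$F(e)=\gamma'\rho\big(\nu+p(\alpha+e)+\tau+e\big).$$

This is nonpositive at $e=1-\tau$, because $p\ge\frac12$ and $\tau\ge6$. The function $e=-3D/(\tau+1)$ has values in $[-3Q,-3]$ on $S$, and hence $F(e)\ge\gamma'\rho\nu\ge-Ae$.

All barriers are bounded by $E$ in modulus, so no direct passage occurs if $s\ge E+2$. By (R), each row then leads to the next, and the last leads to the first. Lemma 4.1 applies.

*Step 2.* Take $\tau=6Q$ and $R:=E+\tau+2$, and suppose $\theta,s\ge4R$. Then $\omega>2R$. With $\rho_0:=(1-5\rho)/2$, add three types with

$$\text{values }\ R,\ -R,\ 2R-1-\tau\qquad\text{and densities }\ \rho_0,\ \rho_0+2\rho,\ \rho.$$

The densities now sum to one, and every type starts in state $0$. For $\mathsf T$ and the new types together, the weighted sum of the values vanishes, and so does the weighted sum of their signs.

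Thus $F(e)=\gamma'e$ in the first iteration. Both barriers are zero, and we are led to row two. From then on each new type keeps the state given by its sign, and $F$ is as in Step 1. Lemma 4.1 applies again.

For $\theta\le4R$, use Step 1 with $\tau=4R$. □

*Remark* 5.4. In Step 2 all types start in state $0$. The proof of Lemma 4.1 is therefore unchanged if $\mathcal I^1=\Gamma_f$ is imposed. Then $y^1$ is the unconstrained solution, which is the initialization used in [14, section 6]. Taking $\gamma=\gamma'/(4R)$, we see that for each fixed $\sigma>0$ and every large $\gamma'$, (PDAS) fails from that initialization for some $f\in C_c^\infty(\Omega)$.

**5.3. Example 3.** To reach the sharp constant, the pair must occupy almost all of $\Gamma_f$. The passage from $+$ to $-$ takes place on a small set where $C1$ is nearly maximal.

**LEMMA 5.5.** *Let $0<\delta<\frac14$ and $0<\zeta<1$. There is $\varepsilon_1>0$ such that the step fails whenever $\varepsilon\le\varepsilon_1$ and a pair with the following properties exists. The numbers $1+\alpha$ and $1+h$ lie strictly on the same side of $\omega$, $p\ge\frac12$, and*

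$$\zeta\varepsilon\le\alpha\le\varepsilon,\qquad h\le\varepsilon/\zeta,\qquad\zeta\varepsilon\le\nu\le q(\alpha+h)-\zeta\varepsilon,\qquad\min(\nu\gamma'L,\,2s)\ge2+8\delta.\tag{5.1}$$

*Proof.* *Step 1.* We first fix objects that do not depend on $\gamma$, $\gamma'$, $s$ or the pair. Take $S$ and $G_0$ from (4.1) with $\eta=\delta/2$, and put $H:=G_0\cup\overline S$. Choose open sets $S''\Subset S'\Subset S$.

Apply Lemma 4.2(a) to $(S',S)$, to $(S'',S')$, and to two open subsets of $G_0$. Call the resulting functions $\psi_t$, $\psi_t'$, $\psi_t''$, and use common constants $c_0,c_1$. Put

$$R_1:=\frac1{c_0}\Big(\frac{16}{L\zeta^2}+1\Big),\qquad R_2:=c_1R_1.$$

For $G\subset G_0$ let $W\in Y$ solve $AW=1_G-R_21_SW$. If $G=G_0$, then (2.1) gives $W\ge\psi_t''/c_1$ with $t=\min(c_0,c_0/R_2)$. Replacing $G_0$ by $G$ lowers $W$ by at most $C1_{G_0\setminus G}$. So Lemma 4.2(b), with small $\eta$, provides $G$, $U$, $c_2$ and a constant $c_3>0$ such that

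$$C1_G\ge W\ge c_3\text{ on }H,\qquad C1_G\ge(1-\delta)L\text{ on }S,\qquad U\le\min\Big(\frac\zeta8,\frac1{2R_2}\Big)\text{ on }G.$$

*Step 2.* Put $R:=(2+8\delta)/(\nu L)$ and $\tau:=2+4\delta$. Since $\nu\le\varepsilon$, condition (5.1) gives

$$\frac2{L\varepsilon}\le R\le\frac4{L\zeta\varepsilon},\qquad R\le\gamma'.$$

In particular, $R$ and $\gamma'$ tend to infinity as $\varepsilon\to0$. All inequalities below are asserted for small $\varepsilon$.

The pair has density $\rho=(R/\gamma')1_G$. Type $\mathsf T$ has value $1+\tau$ and density $\frac121_S$. A fourth type $\mathsf B$ has value $1+2\varepsilon$ and density $(R_2/\gamma')1_S$. The last two values exceed $\theta$. We use the following patterns.

| | $\mathsf P$ | $\mathsf N$ | $\mathsf B$ | $\mathsf T$ |
|---|---|---|---|---|
| I | $+$ | $-$ | $+$ | $+$ |
| II | $0$ | $-$ | $0$ | $0$ |
| III | $0$ | $-$ | $-$ on $S'$, arbitrary on $S\setminus S'$ | $+$ |
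| IV | $0$ or $+$ | $0$ | $0$ or $+$ | $+$ |

The first states are permitted by I or by IV. By Lemma 4.1 it remains to verify the four transitions.

*Step 3: I leads to II.* Both barriers are $-D$, where $D:=(2+8\delta)C1_G/L\le2s$. This bound excludes direct passages. On $S$ we have $D\ge(1-\delta)(2+8\delta)>\tau$, and on $G$ we have $D\ge2c_3/L>\alpha$. So $\mathsf P$, $\mathsf B$ and $\mathsf T$ pass to $0$, while $\mathsf N$ stays at $-$.

*Step 4: II leads to III.* Here

$$F(e)=R\big(\nu+p(\alpha+e)\big)1_G+\Big(R_2(2\varepsilon+e)+\frac{\gamma'}2(\tau+e)\Big)1_S.$$

Let $e=-(2+2\delta)\psi_t$, where $(2+2\delta)t=\alpha+\nu$. Then $Ae\ge-3c_11_S$. Also $F(e)=Rq\nu$ on $G$, and $F(e)\ge\gamma'\delta-3R_2$ on $S$. So $e$ is an upper barrier.

The negative constant $-\tau+2R_2/\gamma'$ is a lower barrier, since $F$ is nonpositive there. A second lower barrier is $e=-1-\tau U$, because $Ae\le\tau c_21_G$ and $F(e)\le-\frac R41_G$. Consequently

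$$-\tfrac32\le\underline e,\ \ \overline e\le-\alpha-\nu\ \text{ on }G,\qquad\underline e\ge-\tau+\frac{2R_2}{\gamma'}\ \text{ on }S,\qquad\overline e=-2-2\delta\ \text{ on }S'.$$

So the pair keeps its states, $\mathsf T$ passes to $+$, and $\mathsf B$ passes to $-$ on $S'$.

*Step 5: III leads to IV.* On $G$ the function $F$ is as in Step 4. On $S'$ it equals $-2R_2$. On $S\setminus S'$, for $e\ge0$, it lies between $-2R_2$ and $R_2(2\varepsilon+e)$.

Let $e=R_1\psi_t'$, where $R_1t=2h$. Then $Ae\le R_21_{S'}-c_0R_11_{H\setminus S'}$. This is a lower barrier, since

$$R(\nu+\alpha+2h)\le\frac{16}{L\zeta^2}\le c_0R_1,\qquad R_2(2\varepsilon+2h)\le c_0R_1.$$

The function $e=1+2R_2U$ is an upper barrier, because $Ae\ge2R_2(1_S-c_21_G)$ and $F(e)\ge R/2$ on $G$.

Thus $\underline e\ge2h$ on $H$, and $\overline e\le2$ on $G$. So $\mathsf P$ passes to $+$, $\mathsf N$ to $0$, and $\mathsf B$ to $0$ or $+$, while $\mathsf T$ stays at $+$.

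*Step 6: IV leads to I.* The constant $\max(0,h-\nu)<h$ is an upper barrier, since $F^-$ is nonnegative there.

Put $d:=-\alpha+\zeta\varepsilon/2\in(-\varepsilon,0)$. On $G$, for $e\le d$, condition (5.1) gives

$$F^+(e)\le R\big(\nu-q(\alpha+h)+\zeta\varepsilon/2\big)\le-R\zeta\varepsilon/2.$$

On $S$ we have $F^+(e)=R_2(2\varepsilon+e)^+$. It follows that $d-2\varepsilon U$ is a lower barrier as soon as $R\zeta\ge4c_2$. By the equation for $W$, the function $-2\varepsilon+tW$ is also a lower barrier for small $t>0$.

Hence $\underline e\ge-\alpha+\zeta\varepsilon/4$ on $G$, and $\underline e\ge-2\varepsilon+tc_3$ on $S$. So $\mathsf P$, $\mathsf B$ and $\mathsf T$ have state $+$ in the next iteration, and $\mathsf N$ has state $-$. □

**5.4. Proof of Theorem 2.1(ii).** We may assume $\delta\le1$. Take $\eta$ from Lemma 5.1(b). Since $c(s)\ge2$, that lemma covers $s\le1+\eta$ for $\varepsilon\le\eta$.

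Next let $s\ge1+\eta$ and $\varepsilon<\xi:=\delta/300$. Then

$$\varepsilon(1-\iota-\xi)<\omega-1<\varepsilon(1-\iota).$$

We choose the pair according to the term that defines $\kappa(\iota)$.

*Case* $\kappa(\iota)=\iota$. Here $\iota>\frac13$. Take

$$\alpha=\varepsilon(1-\iota+\xi),\qquad h=2\varepsilon/\xi,\qquad q=\xi.$$

Both $1+\alpha$ and $1+h$ exceed $\omega$. Moreover $\theta\nu=\varepsilon(1-\xi)(\iota-\xi)$ and $q(\alpha+h)\ge2\varepsilon$.

*Case* $\kappa(\iota)>\iota$. Here $\iota<\frac12$. Take

$$\alpha=\varepsilon(\iota/2+\xi),\qquad h=\varepsilon(1-\iota-\xi),\qquad q=(2-\iota)/4.$$

Both $1+\alpha$ and $1+h$ are smaller than $\omega$. Moreover

$$\theta\nu=p(\varepsilon-\alpha)-q(\varepsilon-h)=\varepsilon\big(\kappa(\iota)-\xi\big),\qquad q(\alpha+h)=\varepsilon\kappa(\iota).$$

In both cases,

$$\nu\gamma'L=\frac{\theta\nu}\varepsilon\Delta\ge\big(\kappa(1/s)-3\xi\big)\big(c(s)+\delta\big)\ge2+\frac\delta3-21\xi\ge2+\frac\delta4.$$

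So Lemma 5.5 applies with $\zeta=\xi/2$ and with $\min(\delta/32,\eta/4)$ in place of $\delta$.

We have found $\varepsilon_0\in(0,1]$ such that the step fails for all $s\ge1$ when $\varepsilon\le\varepsilon_0$ and $\Delta\ge c(s)+\delta$. For $\varepsilon\ge\varepsilon_0$ and large $\gamma'$, Lemma 5.3 covers $s\ge s_0$ and Lemma 5.1(a) covers $s\le s_0$. □

**5.5. Summary of the results.** The two terms in $c(s)$ correspond to two causes of failure. For small $s$, the initialization itself puts too many points into the active sets. For large $s$, the first linear solve does so. Balancing the two gives $\sigma=(\frac32+\sqrt2)/\gamma'$, which asymptotically allows steps about $2.9$ times as long as those of (SS).

For every choice of $\sigma\ge1/\gamma'$, all sufficiently late steps of a geometric schedule fail for some smooth load. These loads depend on the step and may oscillate rapidly, so a particular load can allow much longer steps. A lower bound for schedules adapted to the load has been proved here only for (SS) on a ball. The arguments concern the scalar problem in function space and rely on the maximum principle; they make no claim about friction in elasticity [11].
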